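\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{Fundamental limits of worst-case privacy protection in feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A remote controller cannot regulate a plant without learning something about the disturbances that drive it. The least possible disclosure is known when it is measured on average, by mutual information. This paper determines it for worst-case criteria. We consider a multivariable linear Gaussian plant, stable or not, and optimize over all causal privacy mechanisms and all controllers that achieve quadratic cost $D$ and keep the state bounded in mean square. Let $R(D)$ be the mutual-information optimum, which is given by a semidefinite program. Let $h$ be the sum, and $\Lambda$ the largest, of the logarithms of the moduli of the unstable eigenvalues. We prove that the least privacy budget per time step is $\max\{R(D),2\Lambda\}$ for pointwise maximal leakage (PML) with zero failure probability, $h+2\Lambda$ for differential privacy, and $R(D)+2\Lambda$ for local differential privacy. In particular, stabilizing a scalar plant with unstable pole $a$ costs $\log|a|$, $2\log|a|$ and $3\log|a|$ nats per step under mutual information, PML and differential privacy, respectively. For stable plants, a PML guarantee that never fails costs no more per step than an average guarantee. Linear Gaussian mechanisms do not attain the PML limit, and for unstable plants their differential privacy budget grows exponentially.
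\end{abstract}

\section{Introduction}

The measurements sent to a cloud controller reflect the behavior of the people who use the plant. An adversary who knows the model and records these measurements learns more at every step. Perturbing the measurements slows this process, but it also degrades control, and for an unstable plant it can destroy stability. The basic design question is how slowly privacy can be spent while the loop still meets its specification.

The answer depends on how privacy is measured. Mutual information (MI) averages over transcripts, so it tolerates rare transcripts that reveal a great deal. Pointwise maximal leakage (PML) \cite{pml,pmlgen} bounds the ratio of posterior to prior for each transcript. Differential privacy (DP) \cite{dwork} and local differential privacy (LDP) \cite{ldp} bound likelihood ratios and use no prior. We answer the question for these three worst-case criteria.

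\subsubsection*{Literature Review}
Our starting point is the work of Liu, Kawano and Cao \cite{lkc}, which brought PML to linear systems. They characterize $(\eps,\delta)$-PML privacy for jointly Gaussian variables, compare it with DP and MI for one Gaussian release, and bound the error of a Kalman filter. They leave the closed-loop co-design of control and noise open, and they ask about heavy-tailed and correlated noise. Their sequel \cite{lkc2} designs linear estimators with Gaussian release noise for stable plants. The behavior of the static Gaussian mechanism under post-processing is studied in \cite{envelope}.

For MI, the co-design problem is solved. Tanaka, Mohajerin Esfahani and Mitter \cite{tem} express the least directed information needed for a given quadratic cost as a semidefinite program and show that a linear Gaussian policy is optimal. Tanaka, Skoglund, Sandberg and Johansson \cite{tssj} apply this to privacy in cloud-based control. Weng and Nekouei \cite{weng} treat non-Gaussian systems, also under MI. As the cost constraint is relaxed, the value in \cite{tem} tends to the threshold of the data-rate theorem \cite{nair,kostina}.

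For DP, specific Gaussian and Laplace mechanisms are analyzed in \cite{leny,kawano,wang,yazdani}. The cost of the mechanism in \cite{wang} grows exponentially with the horizon for unstable systems. The stochastic quantizers of \cite{quant} protect the initial state of an unstable plant with the help of additional hidden actuator noise. We are not aware of an earlier exact limit, over all mechanisms and controllers, for any of the three worst-case criteria.

Several ingredients of our proofs are borrowed. Truncating a likelihood ratio to turn an average bound into a pointwise one is the idea of the substate theorem \cite{jrs}. Stopping before a budget is exceeded is the idea of privacy filters \cite{filters}. Our buffer analysis follows Jelinek \cite{jelinek}, and the balance between delay and instability is that of Sahai and Mitter \cite{sahai}. The decoys are a form of randomized response \cite{warner}, and the volume estimates are those behind the entropy of a linear map \cite{bowen}.

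\subsubsection*{Contributions}
We place no restriction of linearity, Gaussianity or memory on the mechanism or the controller. Each of our constructions is a single policy that serves all horizons. The main results are the following.

\begin{enumerate}
\item We find the exact trade-off between quadratic cost and PML rate with $\delta=0$. It is the \emph{maximum} of the MI optimum and a term set by the most unstable mode. This solves, in terms of rates, the co-design problem raised in \cite{lkc} for mechanisms on the sensor side.
\item We show that this second term disappears when the failure probability decays subexponentially.
\item We find the exact trade-offs for DP and LDP. The same term appears there, but it is \emph{added}. The DP limit is approached by additive noise that is heavy-tailed and correlated.
\item We deduce data-rate theorems for privacy. They show that an unstable plant controlled with a linearly growing worst-case budget cannot have all its moments bounded.
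\end{enumerate}

\subsubsection*{Organization}
Section~\ref{sec:def} gives an example and formulates the problem. Section~\ref{sec:main} states the limits, and Section~\ref{sec:mech} describes the mechanisms that approach them. Section~\ref{sec:ex} evaluates two examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\subsubsection*{Notation}
Logarithms are natural, $x^+:=\max\{x,0\}$, and $\log^+x:=(\log x)^+$. The Euclidean and operator norms are written $|\cdot|$, the $1$-norm is $|\cdot|_1$, and $|x|_P^2:=x^\top Px$. For a sequence, $Z^T:=(Z_1,\dots,Z_T)$. The density of $\cN(0,P)$ is $\varphi_P$. The letter $C$ denotes positive constants that do not depend on time indices and may change from line to line.

\section{Motivation and Definitions}\label{sec:def}

\subsection{Motivating Example}
The following discussion is informal. Consider $X_{k+1}=aX_k+U_k+W_k$ with $|a|>1$, $X_1=W_0$, and private Gaussian disturbances $W_k$. Then $X_T=a^{T-1}(\xi-\hat\xi)$, where $\xi=\sum_{j<T}a^{-j}W_j$ and $\hat\xi$ is determined by the inputs. A controller that keeps $\bE X_T^2$ bounded therefore knows the Gaussian variable $\xi$ with mean-square error $O(a^{-2T})$.

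With a large budget $\eps$, the least error under MI is of order $e^{-2\eps}$. Under DP it is of order $e^{-2\eps/3}$, as for the staircase mechanism of Geng and Viswanath \cite{geng}. Under PML it is roughly $e^{-\eps}$, because no observation may single out a tail event of probability much less than $e^{-\eps}$. This suggests budgets of $\log|a|$, $2\log|a|$ and $3\log|a|$ per step for MI, PML and DP.

The static picture ignores three difficulties. Released data cannot be withdrawn, new outliers keep arriving, and near-optimal control requires reacting without delay. We show that the suggested thresholds are nevertheless correct, and we determine how they combine with other modes and with a cost constraint.

\subsection{Closed-Loop Policies}
Consider the plant
\begin{align}\label{eq:plant}
X_{k+1}=AX_k+BU_k+W_k,\quad k\ge1,\qquad X_1=W_0,
\end{align}
where $X_k\in\bR^n$ and $(A,B)$ is stabilizable. The variables $W_0\sim\cN(0,\Sigma)$ and $W_k\sim\cN(0,Q)$, $k\geq 1$, are independent, and $\Sigma,Q\succ0$. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, put
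\begin{align*}
h:=\sum_{i=1}^n\log^+|\lambda_i|,\qquad \Lambda:=\max_i\log^+|\lambda_i|.
\end{align*}

A \emph{policy} consists of a mechanism and a controller. The mechanism releases $Y_k$, a Borel function of $X^k$, $Y^{k-1}$ and a private random seed independent of the disturbances. The outputs may take values in any standard Borel spaces. The controller applies $U_k$, a Borel function of $Y^k$. Public randomness can be included in $Y_k$. The adversary knows the model and the policy and sees every $Y_k$, hence every $U_k$.

Fix weights $Q_x,Q_u\succ0$ and a moment order $p\ge2$.

\begin{definition}
A policy is \emph{stabilizing} if $\sup_k\bE|X_k|^p<\infty$. It is \emph{$D$-admissible} if, in addition,
\begin{align*}
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\bE\big[|X_k|_{Q_x}^2+|U_k|_{Q_u}^2\big]\le D.
\end{align*}
\end{definition}

Let $S$ be the stabilizing solution of the control Riccati equation for these weights. Set
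\begin{align*}
K&:=-(B^\top SB+Q_u)^{-1}B^\top SA,\\
\Theta&:=K^\top(B^\top SB+Q_u)K,\qquad D_0:=\tr(SQ).
\end{align*}
The optimal cost without privacy is $D_0$, and we always assume $D>D_0$.

Define the free trajectory by $Z_0=0$ and $Z_{k+1}=AZ_k+W_k$. We take $Z^T$ as the secret at horizon $T$. It is an invertible linear function of the initial state and disturbances $(W_0,\dots,W_{T-1})$. Since $X_k-Z_k$ is a function of $Y^{k-1}$, every mechanism can be regarded as acting causally on $Z$. Conversely, every causal mechanism for $Z$ can be implemented in closed loop.

\subsection{Privacy Criteria}
Following \cite{pmlgen,lkc}, the PML at horizon $T$ is the random variable
\begin{align*}
\ell_T:=\ell(Z^T\to Y^T):=\log\operatorname*{ess\,sup}_z\frac{f_{Z^T\mid Y^T}(z\mid Y^T)}{f_{Z^T}(z)},
\end{align*}
with value $\infty$ if the posterior has no density. Thus $\ell_T\le c$ means that the posterior measure is at most $e^c$ times the prior. Let $\bP_w$ be the law of the outputs when the disturbance sequence is fixed at $w$.

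\begin{definition}
The budgets of a policy at horizon $T$ are the following.
\begin{enumerate}
\item $\eps_T^{\rm PML}(\delta)$ is the least $\eps\geq0$ with $\bP(\ell_T\le\eps)\ge1-\delta$.
\item Given $\zeta>0$, $\eps_T^{\rm DP}(\delta)$ is the least $\eps\geq0$ such that
\begin{align}\label{eq:dp}
\bP_w(Y^T\in\cS)\le e^\eps\,\bP_{w'}(Y^T\in\cS)+\delta
\end{align}
for all Borel $\cS$ and all $w,w'$ with $\sum_k|w_k-w_k'|^2\le\zeta^2$.
\item $\eps_T^{\rm LDP}$ is the least $\eps\geq0$ such that \eqref{eq:dp} holds with $\delta=0$ for all $\cS$ and all $w,w'$.
\end{enumerate}
An omitted argument $\delta$ means $\delta=0$. For $\star\in\{{\rm PML},{\rm DP},{\rm LDP}\}$, the \emph{optimal rate} $R_\star(D)$ is the infimum of $\limsup_T\eps_T^\star/T$ over all $D$-admissible policies.
\end{definition}

The benchmark is the optimal rate of $I(Z^T;Y^T)$, which equals the directed information from the states to the outputs. By \cite[Theorem~2]{tem} and \cite{tssj}, this rate is
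\begin{align}\label{eq:R}
R(D):=\inf\big\{\cI(P):\ &0\prec P\preceq APA^\top+Q,\nonumber\\
&\tr(\Theta P)\le D-D_0\big\},
\end{align}
where
\begin{align*}
\cI(P):=\tfrac12\log\det(APA^\top+Q)-\tfrac12\log\det P.
\end{align*}
Problem \eqref{eq:R} can be written as a determinant maximization under linear matrix inequalities. The only fact about it that our proofs import is that $R(D)$ decreases to $h$ as $D\to\infty$ \cite[Corollary~1]{tem}.

\section{Fundamental Limits of Closed-Loop Privacy}\label{sec:main}

\subsection{The Optimal PML Rate}
Our first result is the exact trade-off when the PML bound is never allowed to fail.

\begin{theorem}\label{thm:pml}
For every $D>D_0$,
\begin{align}\label{eq:main}
R_{\rm PML}(D)=\max\{R(D),\,p\Lambda\}.
\end{align}
More precisely, every $D$-admissible policy satisfies $\liminf_T\eps_T^{\rm PML}/T\ge\max\{R(D),p\Lambda\}$. For every $\rho>\max\{R(D),p\Lambda\}$, some $D$-admissible policy satisfies
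\begin{align*}
\ell_T\le\rho T\quad\text{almost surely, for all }T\ge1.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pml}.
\end{proof}

Whenever $R(D)\ge p\Lambda$, protecting every transcript costs no more per step than protecting the average transcript. This holds for every $D$ if the plant is stable, and also if its instability is spread over enough modes that $h\ge p\Lambda$. If $h<p\Lambda$, the trade-off curve becomes flat at a finite cost. Beyond that cost, accepting worse control does not lower the rate.

The term $p\Lambda$ comes from exponentially rare transcripts, as the next result shows. For a sequence $(\delta_T)$, define $R_{\rm PML}(D;(\delta_T))$ as before, using the budgets $\eps_T^{\rm PML}(\delta_T)$.

\begin{theorem}\label{thm:delta}
For every $D>D_0$, the following hold.
\begin{enumerate}
\item If $\delta_T\to0$ and $\log(1/\delta_T)=o(T)$, then $R_{\rm PML}(D;(\delta_T))=R(D)$.
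\item Let $\Lambda>0$, $\delta_T=e^{-\beta T}$ with $\beta>0$, and $\alpha:=(1-\beta/(p\Lambda))^+$. Then
\begin{align*}
&\max\{R(D),\,\alpha\Lambda+(1-\alpha)p\Lambda\}\le R_{\rm PML}(D;(\delta_T))\\
&\qquad\le\max\{R(D),\,\alpha R(D)+(1-\alpha)p\Lambda\}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pml}.
\end{proof}

The bounds in ii) agree if $\beta\ge p\Lambda$ or $R(D)\ge p\Lambda$. They also agree in the limit $D\to\infty$ for a plant with one unstable eigenvalue. We have not determined the exact value in the remaining cases.

\subsection{Relationships with Other Privacy Notions}
For criteria that use no prior, the contribution of the most unstable mode is added.

\begin{theorem}\label{thm:dp}
For every $D>D_0$ and $\zeta>0$,
\begin{align}\label{eq:maindp}
R_{\rm DP}(D)=h+p\Lambda,\qquad R_{\rm LDP}(D)=R(D)+p\Lambda.
\end{align}
Both lower bounds hold with $\liminf$ in place of $\limsup$. Moreover, for each fixed $\delta\in[0,1)$, every stabilizing policy satisfies
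\begin{align}\label{eq:strong}
\eps_T^{\rm DP}(\delta)\ge(h+p\Lambda)T-C,
\end{align}
even if adjacent sequences may differ only in the initial state.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

The DP rate does not depend on $D$, $\zeta$ or $\delta$. Any rate above the threshold for stabilization already permits a cost arbitrarily close to $D_0$. Comparing \eqref{eq:main} with \eqref{eq:maindp} also gives the value of knowing the adversary's prior: replacing LDP by PML saves exactly $\min\{R(D),p\Lambda\}$ nats per step.

\begin{corollary}\label{cor:stab}
The infimum of the rate over all stabilizing policies is $\max\{h,p\Lambda\}$ for PML, and $h+p\Lambda$ for both DP and LDP. In particular, if $\Lambda>0$, no policy with a finite rate under one of these criteria keeps all moments of the state bounded.
\end{corollary}
\begin{proof}
Under a stabilizing policy, $X_k-\bE[X_k\mid Y^k]$ is bounded in $L^p$. By Lemma~\ref{lem:red} below, the same mechanism for $Z$ belongs to a $D$-admissible policy for some $D$. Let $D\to\infty$ in \eqref{eq:main} and \eqref{eq:maindp}. The last statement follows by letting $p\to\infty$.
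\end{proof}

\begin{remark}
These limits use the assumption that the adversary knows the applied inputs. In \cite{quant}, a bounded DP budget for the initial state of an unstable plant is obtained by adding hidden noise at the actuator. By \eqref{eq:strong}, no processing of the measurements can replace that noise. The adjacency relation also matters: \cite{yazdani} compares nearby state trajectories, whereas we compare nearby initial states and disturbances.
\end{remark}

\subsection{Limitations of Gaussian Mechanisms}
Linear Gaussian mechanisms are optimal for MI, but they fall short of the limits above.

\begin{proposition}\label{prop:gauss}
Suppose that a $D$-admissible policy uses $Y_k=C_yX_k+V_k$, where $C_y\in\bR^{m\times n}$ has rank $m\ge1$, $(C_y,A)$ is detectable, and the $V_k$ are i.i.d.\ nondegenerate centered Gaussian. Then $\eps_T^{\rm PML}(0)=\infty$, and for any $\delta_T\to0$,
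\begin{align*}
\liminf_T\eps_T^{\rm PML}(\delta_T)/T\ge R(D)+m/2.
\end{align*}
If $\Lambda>0$ and $\delta<1$, then $\eps_T^{\rm DP}(\delta)\ge e^{2\Lambda T}/C$ for large $T$.
\end{proposition}
\begin{proof}
The transcript is equivalent to $(C_yZ_k+V_k)_{k\le T}$. Since $C_y$ is onto, the likelihood of a transcript is largest at zero noise. Dividing this maximum by the Gaussian density of the transcript gives $\ell_T=I(Z^T;Y^T)+\chi/2$ with $\chi\sim\chi^2_{mT}$, which is the formula of \cite{lkc}. The PML claims follow because $\liminf_TI(Z^T;Y^T)/T\ge R(D)$; see the end of Step~1 in Appendix~\ref{app:pml}.

For DP, shift $W_0$ along the real or imaginary part of an eigenvector whose eigenvalue has modulus $e^\Lambda$. By detectability, one of these shifts moves the whitened transcript by a distance $d\ge e^{\Lambda T}/C$. Apply \eqref{eq:dp} to the half-space of probability $(1+\delta)/2$ that faces away from the shift. This gives $\eps\ge(d-C)^2/2-C$ for large $T$.
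\end{proof}

\section{Optimal Mechanism Design}\label{sec:mech}

\subsection{Reduction to Estimation}
An \emph{estimator} is a sequence $\hat Z_k=\hat z_k(Y^k)$, with errors $e_k:=Z_k-\hat Z_k$. We call it \emph{$D$-accurate} if
\begin{align*}
\sup_k\bE|e_k|^p<\infty,\qquad\limsup_T\frac1T\sum_{k\le T}\bE|e_k|_\Theta^2\le D-D_0.
\end{align*}
The following separation property is standard.

\begin{lemma}\label{lem:red}
For a $D$-admissible policy, the estimator $\bE[Z_k\mid Y^k]$ is $D$-accurate. Conversely, a causal mechanism for $Z$ that has a $D$-accurate estimator belongs to a $D$-admissible policy.
\end{lemma}
\begin{proof}
Completing the square shows that the cost of a stabilizing policy is
\begin{align*}
D_0+\limsup_T\frac1T\sum_{k\le T}\bE|U_k-KX_k|^2_{B^\top SB+Q_u}.
\end{align*}
For the conditional mean, $e_k=X_k-\bE[X_k\mid Y^k]$. Hence $\bE|e_k|^p\le2^p\bE|X_k|^p$, and the $k$th summand is at least $\bE|e_k|_\Theta^2$. Conversely, $U_k:=K(X_k-e_k)$ is a function of $Y^k$. It gives $X_{k+1}=(A+BK)X_k-BKe_k+W_k$, which is bounded in $L^p$, and the $k$th summand equals $\bE|e_k|_\Theta^2$.
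\end{proof}

All later proofs concern only this estimation problem and apply to any $\Theta\succeq0$. The results therefore also hold for remote monitoring with error tolerance $D-D_0$.

\subsection{A Message Stream with Light-Tailed Leakage}
The PML and LDP mechanisms are built from one stream of messages. The stream starts as the output of a Gaussian mechanism. If the likelihood ratio becomes atypical, it switches to occasional quantized corrections. Each prefix of the stream carries two \emph{charges}, which bound its leakage.

\begin{lemma}\label{lem:base}
Let $r>R(D)$, $s>0$ and $\theta:=s/(1+s)$. There are a causal mechanism with outputs $M_k$, an estimator $\hat Z_k$, and charges $c_k$, $\bar c_k$ with the following properties. The charges are functions of $M^k$, are nondecreasing in $k$, and satisfy $c_0=\bar c_0=0$. Moreover:
\begin{enumerate}
\item all moments of $e_k$ are bounded in $k$, and $\limsup_k\bE|e_k|_\Theta^2\le D-D_0$;
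\item almost surely, the law of $Z$ given $M^k$ is at most $e^{c_k}$ times the prior;
\item there is a measure $\mu_k$ of mass at most $k+1$ with $\bP_w(M^k\in dm)\le e^{\bar c_k(m)}\mu_k(dm)$ for all $w$;
\item $\bE e^{s\bar c_k}\le Ce^{srk}$ and $\bE e^{\theta c_k}\le Ce^{\theta rk}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

A receiver that holds only $M^j$ at time $T\geq j$ uses the estimate $A^{T-j}\hat Z_j$, where $\hat Z_0:=0$. Its error is
\begin{align*}
e_{j,T}:=A^{T-j}e_j+\sum_{i=j}^{T-1}A^{T-1-i}W_i.
\end{align*}
By i), for every $\Lambda'>\Lambda$ and $q\ge1$,
\begin{align}\label{eq:delay}
(\bE|e_{j,T}|^q)^{1/q}\le Ce^{\Lambda'(T-j)}.
\end{align}

\subsection{A Buffer for PML}\label{sec:buffer}
We hold each message until the budget covers its charge. Holding a message is itself informative, so we randomize the charges.

Fix $\rho>0$ and $\alpha\in[0,1)$, and let $\pi_1,\pi_2,\dots$ be independent exponential variables of mean one. Message $i$ is \emph{cleared at time $T$} if
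\begin{align*}
c_i+\pi_i\le\rho T\qquad\text{or}\qquad i\le\alpha T.
\end{align*}
Let $J_T$ be the largest $j\le T$ such that messages $1,\dots,j$ are all cleared at time $T$. The mechanism releases
\begin{align}\label{eq:buffer}
Y_T:=(M_i,\pi_i)_{i\le J_T}.
\end{align}
Theorem~\ref{thm:pml} uses $\alpha=0$. A positive $\alpha$ imposes a deadline, at the price of a small failure probability.

\subsection{Decoys for LDP}\label{sec:decoy}
Under LDP, every transcript must be possible for every disturbance. We arrange this by starting with a false transcript of random length.

Let $\bar J_T$ be the largest $j\le T$ with $\bar c_j\le\rho T$, and put $\tilde Y_T:=M^{\bar J_T}$. The history $\tilde Y^T$ is a function of $\tilde Y_T$. Summing Lemma~\ref{lem:base}~iii) over the possible lengths gives a probability measure $\bar\mu_T$ with
\begin{align}\label{eq:env}
\bP_w(\tilde Y^T\in\cdot)\le(T+1)^2e^{\rho T}\bar\mu_T\quad\text{for all }w.
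\end{align}

Fix $\omega\in(0,1)$, and let $H$ be independent of everything else with $\bP(H\ge k)=\omega^k$, $k\geq0$. Define laws $\nu_T$ on histories of length $T$ recursively, starting from the empty history at $T=0$. To sample $\nu_T$, draw $t$ from the law of $H$ given $H<T$. Draw the first $t$ entries from $\nu_t$, and take the remaining entries to be the last $T-t$ entries of an independent sample from $\bar\mu_T$.

The mechanism draws $Y^H$ from $\nu_H$, independently of the plant and the messages, and releases $Y_k:=\tilde Y_k$ for $k>H$. Each $\tilde Y_k$ contains a whole prefix of the stream, so the receiver never needs an earlier output.

\subsection{Heavy-Tailed Correlated Noise for DP}\label{sec:noise}
For DP, additive noise and static feedback suffice:
\begin{align}\label{eq:add}
Y_k=X_k+V_k,\qquad U_k=KY_k.
\end{align}
Let ${\rm Lap}(\sigma)$ have density $(2\sigma)^{-n}e^{-|x|_1/\sigma}$ on $\bR^n$. Fix $\sigma,\kappa>0$, an integer $L\geq1$ and $\omega\in(0,1)$. Define a fictitious free trajectory by
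\begin{align*}
\Xi_0=0,\qquad \Xi_k=A\Xi_{k-1}+\xi_k.
\end{align*}
Here the $\xi_k$ are independent ${\rm Lap}(\kappa)$ vectors at the times $k=1,L+1,2L+1,\dots$, and are zero otherwise. The noise is
\begin{align}\label{eq:noise}
V_k:=V_k^0+\sum_{t\ge k}\sum_{i=1}^{N_t}\Xi_k^{(t,i)}.
\end{align}
In \eqref{eq:noise}, $V_k^0\sim{\rm Lap}(\sigma)$, the $\Xi^{(t,i)}$ are copies of $\Xi$, and $\bP(N_t\ge j)=\omega_t^j$ with $\omega_t:=\omega^t/4$. All of these are independent. Almost surely, only finitely many $N_t$ are nonzero. Thus, with probability $\omega_t$, the sensor adds one or more fictitious trajectories that end at time $t$.

\section{Examples}\label{sec:ex}

\subsection{A Smart Building}
The first zone in the simulation of \cite{lkc} has $A=0.75$, $Q=0.4$ and Gaussian release noise of variance $0.41$. Its steady-state filtering error is $P\approx0.231$, and $\cI(P)\approx0.415$. Over the whole data stream, this mechanism spends about $0.915$ nats of PML per sample, and it has no finite guarantee with $\delta=0$. By Theorem~\ref{thm:pml}, the same accuracy is attainable with $\delta=0$ at any rate above $\cI(P)$.

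\subsection{An Unstable Plant}
Let $A=2$, $B=Q=Q_x=Q_u=1$ and $p=2$. Then $D_0=2+\sqrt5$, $\Theta=7+3\sqrt5$, and
\begin{align*}
R(D)=\frac12\log\Big(4+\frac{\Theta}{D-D_0}\Big).
\end{align*}
The optimal rates, in nats per step, are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$D$ & MI & PML & DP & LDP\\\hline
$4.5$ & 2.01 & 2.01 & 2.08 & 3.40\\
$5.38$ & 1.39 & 1.39 & 2.08 & 2.77\\
$10$ & 0.93 & 1.39 & 2.08 & 2.31\\
$\to\infty$ & 0.69 & 1.39 & 2.08 & 2.08
\end{tabular}
\end{center}
The PML rate stops improving at $D=D_0+\Theta/12\approx5.38$, about $27\%$ above the optimal cost without privacy.

\section{Conclusion}\label{sec:con}
We have determined the least rates at which a linear Gaussian control loop must spend PML, DP and LDP budgets. Each rate is expressed through the MI optimum and the unstable eigenvalues. The most unstable mode sets a floor for PML and adds a fixed charge for DP and LDP.

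The results concern cumulative budgets and expected long-run cost. We have not optimized transients, and the PML and LDP mechanisms use conditional probabilities that may be costly to compute. Guarantees over sliding windows, mechanisms that see only noisy partial measurements, and the remaining cases of Theorem~\ref{thm:delta}~ii) are left open.

\appendices

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}
We use two elementary facts. First, for a $\sigma$-algebra $\mathcal G$ and an event $N$,
\begin{align}\label{eq:cond}
\bP(Z\in\cdot\mid\mathcal G,N)\le\frac{\bP(Z\in\cdot\mid\mathcal G)}{\bP(N\mid\mathcal G)}.
\end{align}
Second, fix $\eta>0$. Let $G$ be the matrix that acts as the scalar $e^\eta\max\{1,x\}$ on the real invariant subspace of $A$ belonging to the eigenvalues of modulus $x$. Then $G$ commutes with $A$, and
\begin{align}\label{eq:G}
\log\det G=h+n\eta,\qquad|G^{-L}A^i|\le Ce^{-\eta i/2}
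\end{align}
for $0\le i\le L$, with $C$ independent of $L$.

(Step 1) We construct the Gaussian part. Choose $r_1\in(R(D),r)$. Since $R(D)\ge h$, we can choose $\eta$ with $h+n\eta<r_1$. Take $P$ feasible in \eqref{eq:R} with $\cI(P)<r_1$. After multiplying $P$ by a factor slightly below one, we also have $P\prec APA^\top+Q$ and $\tr(\Theta P)<D-D_0$. Put
\begin{align*}
\Gamma:=\big(P^{-1}-(APA^\top+Q)^{-1}\big)^{-1},\qquad O_k:=Z_k+V_k,
\end{align*}
with independent $V_k\sim\cN(0,\Gamma)$. The matrix $P$ is a fixed point of the Kalman covariance recursion for these observations. As the full state is observed and $Q,\Gamma\succ0$, the filtering covariance $P_k$ tends to $P$, and the prediction covariance $P_k^-$ tends to $APA^\top+Q$ \cite{anderson}.

Let $f_k$ be the density of $O^k$, and let $\tilde O_j$ be the normalized innovations, which are i.i.d.\ standard Gaussian. Define
\begin{align*}
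i_k&:=\log\frac{\prod_{j\le k}\varphi_\Gamma(O_j-Z_j)}{f_k(O^k)}\\
&\ =\frac12\sum_{j\le k}\Big(\log\det(I+\Gamma^{-1}P_j^-)-|V_j|_{\Gamma^{-1}}^2+|\tilde O_j|^2\Big).
\end{align*}
By the strong law of large numbers, $i_k/k\to\cI(P)<r_1$ almost surely. For $b>0$, let
\begin{align*}
F_k&:=\{i_j\le r_1j+b\text{ for all }j\le k\},\quad a_k:=\bP(F_k\mid O^k),\\
\tau&:=\inf\{k\ge1:F_k\text{ fails or }a_k<1/2\}.
\end{align*}
The event $\{\tau=k\}$ is determined by $(Z^k,O^k)$. With $F_\infty:=\bigcap_kF_k$, we have $1-a_k\le\bP(F_\infty^c\mid O^k)$. Doob's maximal inequality therefore gives
\begin{align}\label{eq:tau}
\bP(\tau<\infty)\le3\,\bP(F_\infty^c)\to0\quad\text{as }b\to\infty.
\end{align}

(Step 2) We define the messages and charges. Fix an integer $L$, to be chosen in Step~3.
\begin{itemize}
\item For $k<\tau$, let $M_k:=O_k$ and let $\hat Z_k$ be the Kalman estimate.
\item At the \emph{lattice times} $k=\tau,\tau+L,\tau+2L,\dots$, let $M_k\in\bZ^n$ be the coordinatewise rounding of $Z_k-A\hat Z_{k-1}$, and let $\hat Z_k:=A\hat Z_{k-1}+M_k$.
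\item At all other times, let $M_k$ be blank and $\hat Z_k:=A\hat Z_{k-1}$.
\end{itemize}
Messages are labeled by their type, so $M^k$ determines the set $\mathcal T_k$ of lattice times up to $k$. At lattice times, $|e_k|\le\sqrt n$.

Let $g$ be the probability mass function on $\bZ^n$ proportional to $(1+|G^{-L}m|)^{-n-1}$. Since $|G^{-L}|\le C$, comparing the normalizing sum with an integral gives
\begin{align}\label{eq:g}
1/g(m)\le Ce^{L(h+n\eta)}(1+|G^{-L}m|)^{n+1},
\end{align}
with $C$ independent of $L$. For lattice messages, let $g_t(m):=\bP(M_t=m\mid M^{t-1})$. For $k\ge1$, define
\begin{align*}
c_k&:=r_1\min\{k,\tau\}+b+\log2-\sum_{t\in\mathcal T_k}\log g_t(M_t),\\
\bar c_k&:=r_1\min\{k,\tau\}+b+\log2-\sum_{t\in\mathcal T_k}\log g(M_t).
\end{align*}
Both sequences are nondecreasing.

(Step 3) We prove iv). On $\{\tau=t\}$, at a lattice time $u=t+jL$ with $j\ge1$,
\begin{align*}
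M_u=A^Le_{u-L}-e_u+\sum_{i=0}^{L-1}A^iW_{u-1-i}.
\end{align*}
By \eqref{eq:G}, $|G^{-L}M_u|\le C+|\tilde W_j|$, where $\tilde W_j:=\sum_{i<L}G^{-L}A^iW_{u-1-i}$ is Gaussian with covariance bounded uniformly in $L$. The $\tilde W_j$ are independent of each other and of $(Z^t,O^t)$. By \eqref{eq:g}, $g(M_u)^{-s}$ is bounded by a function of $\tilde W_j$ with mean at most $Ce^{sL(h+n\eta)}$, where $C$ depends on neither $L$ nor $b$. Fix $L$ so large that this mean is at most $e^{sr_1L}$.

The first lattice message is within $\sqrt n$ of the Kalman prediction error at time $t$, which is Gaussian with bounded covariance. Hence $\bE[\one_{\tau=t}\,g(M_t)^{-s}]\le C$. Summing over the events $\{\tau=t\}$, $t\le k$, and $\{\tau>k\}$ yields
\begin{align*}
\bE e^{s\bar c_k}\le C(k+1)e^{sr_1k}.
\end{align*}

Next, $e^{c_k-\bar c_k}=\prod_{t\in\mathcal T_k}g(M_t)/g_t(M_t)$. Successive conditioning and $\sum_mg(m)=1$ show that each of the same $k+1$ events contributes at most one to its mean. By H\"older's inequality,
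\begin{align*}
\bE e^{\theta c_k}\le(\bE e^{c_k-\bar c_k})^\theta(\bE e^{s\bar c_k})^{1-\theta}\le C(k+1)e^{\theta r_1k}.
\end{align*}
Since $r_1<r$, iv) follows.

(Step 4) We prove i). On $\{\tau>k\}$, $e_k$ is the Kalman error. On $\{\tau\le k\}$,
\begin{align*}
|e_k|\le C\Big(1+\sum_{i=1}^{\min\{k,L\}}|W_{k-i}|\Big),
\end{align*}
with $C$ independent of $b$. Thus all moments are bounded, and
\begin{align*}
\bE|e_k|_\Theta^2\le\tr(\Theta P_k)+C\,\bP(\tau<\infty)^{1/2}.
\end{align*}
By \eqref{eq:tau}, i) holds for large $b$.

(Step 5) We prove ii) and iii). The definition of $F_k$ gives, for every $w$,
\begin{align}\label{eq:upper}
\bP_w(O^k\in do,\ \tau>k)\le e^{r_1k+b}f_k(o)\,do.
\end{align}
The event $\{\tau>k\}$ forces $a_j\ge1/2$ for all $j\le k$. On the set of such $o$,
\begin{align*}
\bP(O^k\in do,\ \tau>k)=a_k(o)f_k(o)\,do\ge\tfrac12f_k(o)\,do.
\end{align*}
Bayes' rule now gives ii) on $\{\tau>k\}$. By \eqref{eq:cond}, each lattice message multiplies the bound on the posterior by at most $1/g_t(M_t)$. Blanks are determined by earlier messages. This proves ii).

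For iii), give the strings with $\tau>k$ the measure $f_k(o)\,do$. Give the strings with $\tau=t\le k$ the product of $f_{t-1}(o)\,do$ and one copy of $g$ for each lattice time. Let $\mu_k$ be the sum of these $k+1$ probability measures. Then iii) follows from \eqref{eq:upper}, because any sequence of lattice messages has conditional probability at most one. \qed

\section{Proofs of Theorems~\ref{thm:pml} and~\ref{thm:delta}}\label{app:pml}
In Steps 1 and 2, we fix a $D$-admissible policy and use the estimator $\hat Z_k=\bE[Z_k\mid Y^k]$, which is $D$-accurate by Lemma~\ref{lem:red}. Write $\eps_T:=\eps_T^{\rm PML}(\delta_T)$ and $\mathcal E:=\{\ell_T\le\eps_T\}$, so that $\bP(\mathcal E)\ge1-\delta_T$.

(Step 1) We show that
\begin{align}\label{eq:conv1}
\delta_T\to0\quad\Longrightarrow\quad\liminf_T\eps_T/T\ge R(D).
\end{align}
The matrices $P_k:=\bE e_ke_k^\top$ are bounded. Since $e_k$ is independent of $W_k$, optimality of the conditional mean gives $P_{k+1}\preceq AP_kA^\top+Q$. Pass to a subsequence of horizons along which the lower limit is attained and $T^{-1}\sum_{k<T}P_k\to\bar P$. Then $\bar P\preceq A\bar PA^\top+Q$ and $\tr(\Theta\bar P)\le D-D_0$.

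For $\eta>0$, let $P:=\bar P+\eta I$, $F:=PA^\top(APA^\top+Q)^{-1}$, and
\begin{align*}
\Pi&:=(I-FA)P(I-FA)^\top+FQF^\top\\
&\ =(P^{-1}+A^\top Q^{-1}A)^{-1}.
\end{align*}
Then $\cI(P)=\frac12\log(\det Q/\det\Pi)$. For each transcript $y$, the function
\begin{align*}
\tilde f(z\mid y):={}&\varphi_I(z_T-\hat z_T)\\
&\times\prod_{k=1}^{T-1}\varphi_\Pi\big(z_k-\hat z_k-F(z_{k+1}-A\hat z_k)\big)
\end{align*}
is a probability density in $z$, as one sees by integrating $z_1,z_2,\dots$ in turn. Let $\Psi:=\log(\tilde f(Z^T\mid Y^T)/f_{Z^T}(Z^T))$. On $\mathcal E$, Jensen's inequality gives
\begin{align*}
\bE[\Psi\mid Y^T]\le\log\bE[e^\Psi\mid Y^T]\le\eps_T.
\end{align*}
Therefore $\eps_T\ge\bE[\Psi\one_{\mathcal E}]$. Direct substitution gives
\begin{align*}
\Psi&=(T-1)\cI(P)+\tfrac12\log\det\Sigma+\tfrac12\chi-\tfrac12\chi',\\
\chi&:=|W_0|_{\Sigma^{-1}}^2+\sum_{k=1}^{T-1}|W_k|_{Q^{-1}}^2,\\
\chi'&:=|e_T|^2+\sum_{k=1}^{T-1}|(I-FA)e_k-FW_k|_{\Pi^{-1}}^2.
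\end{align*}
As $\chi\sim\chi^2_{nT}$, the Cauchy--Schwarz inequality gives $\bE[\chi\one_{\mathcal E}]\ge nT-CT\sqrt{\delta_T}$. As $\bar P\preceq P$, we have $\bE\chi'\le nT+o(T)$. Hence $\liminf_T\eps_T/T\ge\cI(\bar P+\eta I)$.

Let $\eta\downarrow0$. The right side tends to $\infty$ if $\bar P$ is singular, and to $\cI(\bar P)\ge R(D)$ otherwise. This proves \eqref{eq:conv1}. Since $I(Z^T;Y^T)\ge\bE\Psi$, the same computation recovers the known bound $\liminf_TI(Z^T;Y^T)/T\ge R(D)$.

(Step 2) Let $\Lambda>0$ and $\delta_T=e^{-\beta T}$ with $\beta\in(0,\infty]$, where $\beta=\infty$ means $\delta_T=0$. We show that
\begin{align}\label{eq:conv2}
\liminf_T\eps_T/T\ge\Lambda+(1-1/p)\min\{\beta,p\Lambda\}.
\end{align}
The covariance of $Z_T$ dominates $A^{T-1}\Sigma(A^{T-1})^\top$, and it dominates $Q$ for $T\geq2$. Hence there is a unit vector $v$, depending on $T$, such that the standard deviation $\sigma_T$ of $v^\top Z_T$ satisfies
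\begin{align}\label{eq:sigma}
\sigma_T\ge e^{\Lambda T}/C.
\end{align}
This also holds when $\Lambda=0$. Put $\xi:=v^\top Z_T/\sigma_T\sim\cN(0,1)$ and $\hat\xi:=v^\top\hat Z_T/\sigma_T$. Then $\bE|\xi-\hat\xi|^p\le C_1e^{-p\Lambda T}$ for some constant $C_1$.

Fix $0<u<\min\{\beta,p\Lambda\}$, and let $x:=\sqrt{2uT}$. Define
\begin{align*}
q&:=\bP(x\le\xi\le x+1)=e^{-uT+O(\sqrt T)},\\
a&:=(4C_1e^{-p\Lambda T}/q)^{1/p}=e^{-(\Lambda-u/p)T+O(\sqrt T)}.
\end{align*}
Markov's inequality gives $\bP(|\xi-\hat\xi|>a)\le q/4$. For large $T$, we have $a\le1$ and $\delta_T\le q/4$. Consequently,
\begin{align*}
q/2&\le\bP\big(x\le\xi\le x+1,\ |\xi-\hat\xi|\le a,\ \mathcal E\big)\\
&\le e^{\eps_T}\cdot2ae^{-uT}\cdot\bP(\hat\xi\ge x-1).
\end{align*}
For the second inequality, condition on $Y^T$. The event requires $\hat\xi\ge x-1$. It also confines $\xi$ to an interval of length at most $2a$, on which the prior density is at most $e^{-uT}$. Finally,
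\begin{align*}
\bP(\hat\xi\ge x-1)\le\bP(\xi\ge x-2)+q/4=e^{-uT+O(\sqrt T)}.
\end{align*}
Combining these estimates gives $\eps_T\ge(\Lambda+u-u/p)T-O(\sqrt T)$. Letting $u$ increase to $\min\{\beta,p\Lambda\}$ proves \eqref{eq:conv2}. Together, \eqref{eq:conv1} and \eqref{eq:conv2} give all the lower bounds in both theorems.

(Step 3) We turn to the buffer \eqref{eq:buffer} and first prove accuracy. Let $\alpha\in[0,1)$ and
\begin{align}\label{eq:rho}
\rho>\max\{R(D),\,\alpha R(D)+(1-\alpha)p\Lambda\}.
\end{align}
Then $\rho-xR(D)>p\Lambda(1-x)$ for all $x\in[\alpha,1]$. By continuity, there are $r>R(D)$, $\Lambda'>\Lambda$, $\theta\in(0,1)$ and $\gamma>0$ such that
\begin{align}\label{eq:margin}
\theta^2(\rho-xr)\ge p\Lambda'(1-x)+\gamma,\qquad x\in[\alpha,1].
\end{align}
Use the stream of Lemma~\ref{lem:base} with this $r$ and $\theta$. The receiver's error at time $T$ is $e_{J_T,T}$.

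If $J_T=j<T$, then message $j+1$ is not cleared. Thus $(j+1)/T\in[\alpha,1]$, and the event $N_j:=\{c_{j+1}+\pi_{j+1}>\rho T\}$ occurs. Since $\bE e^{\theta\pi_1}<\infty$, Lemma~\ref{lem:base}~iv) gives
\begin{align*}
\bP(J_T=j)\le Ce^{-\theta(\rho T-r(j+1))}.
\end{align*}
By H\"older's inequality, \eqref{eq:delay} and \eqref{eq:margin},
\begin{align*}
\bE\big[|e_{j,T}|^p\one_{J_T=j}\big]\le Ce^{p\Lambda'(T-j)}\,\bP(J_T=j)^\theta\le Ce^{-\gamma T}.
\end{align*}
The sum over $j<T$ tends to zero. On $\{J_T=T\}$ the error is $e_T$. The estimator is therefore $D$-accurate, and Lemma~\ref{lem:red} supplies a $D$-admissible policy.

(Step 4) We bound the leakage. A cleared message stays cleared, so $Y_T$ determines $Y^T$. On $\{J_T=j\}$, the adversary learns $(M^j,\pi^j)$, and these determine that the first $j$ messages are cleared. If $j<T$, the only further information is that $N_j$ occurred.

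The $\pi_i$ are independent of $(Z,M)$. By Lemma~\ref{lem:base}~ii), the posterior given $(M^j,\pi^j)$ is at most $e^{c_j}$ times the prior. Since $c_{j+1}\ge c_j$,
\begin{align*}
\bP(N_j\mid M^j,\pi^j)&\ge\bP(\pi_{j+1}>\rho T-c_j\mid M^j)\\
&=\min\{1,e^{c_j-\rho T}\}.
\end{align*}
It follows from \eqref{eq:cond} that $\ell_T\le\max\{c_{J_T},\rho T\}$ almost surely.

We always have $J_T\ge\lfloor\alpha T\rfloor$. If this inequality is strict, then $c_{J_T}\le\rho T$ by the clearing rule. Hence
\begin{align}\label{eq:fail}
\bP(\ell_T>\rho T)\le\bP(c_{\lfloor\alpha T\rfloor}>\rho T).
\end{align}
For $\alpha=0$, the right side is zero for every $T$. This proves Theorem~\ref{thm:pml}. It also proves the upper bounds of Theorem~\ref{thm:delta} when $\Lambda=0$ or $\beta\ge p\Lambda$.

If $0<\beta<p\Lambda$, take $\alpha=1-\beta/(p\Lambda)$. By Lemma~\ref{lem:base}~iv) and \eqref{eq:margin} at $x=\alpha$, the right side of \eqref{eq:fail} is at most
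\begin{align*}
Ce^{-\theta(\rho-\alpha r)T}\le Ce^{-(\beta+\gamma)T}.
\end{align*}
This is at most $e^{-\beta T}$ for large $T$, which proves Theorem~\ref{thm:delta}~ii).

Finally, if $\log(1/\delta_T)=o(T)$, then for every $\beta>0$ we have $e^{-\beta T}\le\delta_T$ for large $T$. As $\beta\downarrow0$, the right side of \eqref{eq:rho} tends to $R(D)$. This proves Theorem~\ref{thm:delta}~i). \qed

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

(Step 1) We prove \eqref{eq:strong}, which is trivial if $\Lambda=0$. Let $\Lambda>0$. For a stabilizing policy, the error $e_T$ of the conditional mean is bounded in $L^p$. Choose $r_0$, independent of $T$, such that
\begin{align*}
\bP(|e_T|\le r_0,\ |W_0|\le r_0)\ge(1+\delta)/2.
\end{align*}
Let $\mathcal U$ be the invariant subspace of $A$ for the eigenvalues of modulus greater than one, and let $\Phi$ be the restriction of $A^{T-1}$ to $\mathcal U$. Then $|\det\Phi|=e^{h(T-1)}$ and $|\Phi|\ge e^{\Lambda(T-1)}$.

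Take $d\in\mathcal U$ with $|d|\le\zeta$, and obtain $w'$ from $w$ by adding $d$ to $w_0$. Then $z_T(w')=z_T(w)+\Phi d$. Apply \eqref{eq:dp} with
\begin{align*}
\cS=\{y:|z_T(w)-\hat z_T(y)|\le r_0\},
\end{align*}
and integrate against the prior over $\{|w_0|\le r_0\}$. On this set, $\varphi_\Sigma(w_0)\le C\varphi_\Sigma(w_0+d)$. Changing variables from $w$ to $w'$ gives
\begin{align*}
(1-\delta)/2\le Ce^\eps\,\bP(|e_T-\Phi d|\le r_0).
\end{align*}

Multiply by $|\Phi d|^p$ and integrate over the ball $\{d\in\mathcal U:|d|\le\zeta\}$. If $v$ is a leading right singular vector of $\Phi$, then $|\Phi d|\ge|\Phi|\,|v^\top d|$. The left side is therefore at least $e^{p\Lambda T}/C$. On the right side, $|\Phi d|\le|e_T|+r_0$ on the event in question. For a given $e_T$, the set of $d$ for which that event occurs has volume at most $C/|\det\Phi|$. By Fubini's theorem,
\begin{align*}
e^{p\Lambda T}\le Ce^{\eps-hT}\,\bE(|e_T|+r_0)^p\le Ce^{\eps-hT}.
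\end{align*}
This is \eqref{eq:strong}.

(Step 2) We show that \eqref{eq:add}--\eqref{eq:noise} is $D$-admissible for suitable parameters. Its transcript is equivalent to $(Z_k+V_k)_k$, and the estimator $Z_k+V_k$ has error $-V_k$. Choose $\Lambda<\Lambda'<\Lambda''$ and $\omega:=e^{-p\Lambda''}$. Choose $\sigma>0$ with $2\sigma^2\tr\Theta\le D-D_0$.

The vector $V_k-V_k^0$ is a sum of $N:=\sum_{t\ge k}N_t$ copies of $\Xi_k$, independent of $N$. Since $\bE2^{N_t}=(1-\omega_t)/(1-2\omega_t)\le1+2\omega_t$,
\begin{align*}
\bE N^p\le C(\bE2^N-1)\le C\omega^k.
\end{align*}
Also $\bE|\Xi_k|^p\le Ce^{p\Lambda'k}$. Hence
\begin{align*}
\bE|V_k-V_k^0|^p\le\bE N^p\,\bE|\Xi_k|^p\to0.
\end{align*}
The estimator is thus $D$-accurate for any $\kappa$ and $L$. The controller of Lemma~\ref{lem:red} is the one in \eqref{eq:add}.

(Step 3) We bound the DP budget of this policy. Let $f$ be the continuous density of $V^T$. Because of the Laplace term,
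\begin{align*}
f(v)\ge e^{-|v-v'|_1/\sigma}f(v')\quad\text{for all }v,v'.
\end{align*}
The geometric law is memoryless. Conditionally on $N_T\ge1$, the vector $V^T$ therefore has the law of $V^T+\Xi^T$ with an independent $\Xi$. Consequently, for any shift $\Delta\in\bR^{nT}$,
\begin{align}\label{eq:shift}
f(v)\ge\omega_T\,\bE f(v-\Xi^T)\ge\omega_T\,f(v-\Delta)\,\bE e^{-|\Xi^T-\Delta|_1/\sigma}.
\end{align}
For adjacent sequences, put $d:=w'-w$. The resulting shift satisfies $\Delta_0=0$ and $\Delta_k=A\Delta_{k-1}+d_{k-1}$, and $\sum_{k<T}|d_k|\le\zeta\sqrt T$.

Take $G$ as in \eqref{eq:G}, and let $\mathcal B:=\kappa G^{-L}[-1,1]^n$. This set has volume $(2\kappa)^ne^{-L(h+n\eta)}$. Moreover, $|A^ix|\le C\kappa$ for $x\in\mathcal B$ and $0\le i\le L$. In this step, $C$ is independent of $L$ and $\kappa$, while $C'$ may depend on them.

Let $\mathcal A$ be the event that $\Xi_k-\Delta_k\in\mathcal B$ at all the times $k=1,L+1,\dots$ up to $T$. At such a time, $\Xi_k-\Delta_k=\xi_k+u_k$, where $u_k$ is determined by the earlier $\xi_j$. If the requirement held at the previous such time, or if $k=1$, then
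\begin{align*}
|u_k|\le C\kappa+C'\sum_{j=(k-L)^+}^{k-1}|d_j|.
\end{align*}
Bounding the ${\rm Lap}(\kappa)$ density on $\mathcal B-u_k$ from below shows that the requirement holds at time $k$ with conditional probability at least
\begin{align*}
\exp\Big(-L(h+n\eta)-C-C'\sum_{j=(k-L)^+}^{k-1}|d_j|\Big).
\end{align*}
There are $\lceil T/L\rceil$ such times, so
\begin{align*}
\log\bP(\mathcal A)\ge-(h+n\eta+C/L)T-C'\sqrt T.
\end{align*}
On $\mathcal A$, propagating from the most recent such time gives $|\Xi^T-\Delta|_1\le C\kappa T+C'\sqrt T$. Both bounds are uniform over adjacent pairs. By \eqref{eq:shift},
\begin{align*}
\limsup_T\frac{\eps_T^{\rm DP}}T\le p\Lambda''+h+n\eta+\frac CL+\frac{C\kappa}\sigma.
\end{align*}
Choose $\Lambda''-\Lambda$ and $\eta$ small, then $L$ large and $\kappa$ small. Together with Step~1, this proves $R_{\rm DP}(D)=h+p\Lambda$.

(Step 4) We prove the LDP lower bound. Consider a $D$-admissible policy and a horizon $T\ge2$ with $\eps:=\eps_T^{\rm LDP}<\infty$. The joint law of $(Z^T,Y^T)$ then has a density $\psi(z,y)$ with respect to the product of its marginals. By \eqref{eq:dp}, $\psi(z,y)\le e^\eps\psi(z',y)$ for almost every $(z,z',y)$. With $m(y):=\operatorname*{ess\,inf}_z\psi(z,y)$, this gives
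\begin{align*}
\ell_T\le\eps+\log m(Y^T)\quad\text{almost surely}.
\end{align*}
The posterior given $y$ is at least $m(y)$ times the prior. By \eqref{eq:sigma} and $p\ge2$,
\begin{align*}
\bE|e_T|^p&\ge\bE[m(Y^T)]\inf_{x\in\bR^n}\bE|Z_T-x|^p\\
&\ge\bE[m(Y^T)]\,e^{p\Lambda T}/C.
\end{align*}
Thus $\bE m(Y^T)\le Ce^{-p\Lambda T}$, and Markov's inequality yields
\begin{align*}
\eps_T^{\rm PML}(1/T)\le\eps_T^{\rm LDP}-p\Lambda T+\log(CT).
\end{align*}
Now \eqref{eq:conv1} gives $\liminf_T\eps_T^{\rm LDP}/T\ge R(D)+p\Lambda$.

(Step 5) We analyze the mechanism of Section~\ref{sec:decoy}. Fix $\rho>r>R(D)$ and $\Lambda''>\Lambda'>\Lambda$, and let $\omega:=e^{-p\Lambda''}$. Use Lemma~\ref{lem:base} with $s(\rho-r)>4p\Lambda'$.

For privacy, \eqref{eq:env} and the definition of $\nu_T$ give
\begin{align*}
\bP_w(Y^T\in\cS,\ H<T)\le(T+1)^2e^{\rho T}\nu_T(\cS).
\end{align*}
The remaining part, $\bP_w(Y^T\in\cS,\ H\ge T)$, does not depend on $w$. It is at least $\bP(H=T)\nu_T(\cS)$. Hence
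\begin{align*}
\eps_T^{\rm LDP}&\le\log\Big(1+\frac{(T+1)^2e^{\rho T}}{(1-\omega)\omega^T}\Big)\\
&=(\rho+p\Lambda'')T+O(\log T).
\end{align*}

For accuracy, let $\tilde e_k:=e_{\bar J_k,k}$ be the error obtained from $\tilde Y_k$. Lemma~\ref{lem:base}~iv) gives $\bP(\bar J_k<k)\le Ce^{-s(\rho-r)k}$. By \eqref{eq:delay} and the Cauchy--Schwarz inequality,
\begin{align*}
\bE\big[|\tilde e_k|^{2p}\one_{\bar J_k<k}\big]\le Cke^{2p\Lambda'k-s(\rho-r)k/2}\to0.
\end{align*}
Thus $\tilde e_k$ is bounded in $L^{2p}$, and $\limsup_k\bE|\tilde e_k|_\Theta^2\le D-D_0$.

The receiver decodes $Y_k$ as though it were genuine and projects the result onto the centered ball of radius $b_k:=e^{\Lambda'k}$. On $\{H\ge k\}$, its error is at most $|Z_k|+b_k$. Since $H$ is independent of $Z$, this event contributes at most $C\omega^ke^{p\Lambda'k}\to0$ to the $p$th moment. On $\{H<k\}$, its error differs from $\tilde e_k$ by at most
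\begin{align*}
(|Z_k|+|\tilde e_k|-b_k)^+\le(|Z_k|-b_k/2)^++2|\tilde e_k|^2/b_k.
\end{align*}
The second term tends to zero in $L^p$. So does the first, because $Z_k$ is Gaussian with $(\bE|Z_k|^2)^{1/2}\le Ce^{(\Lambda+\Lambda')k/2}$. The estimator is therefore $D$-accurate. Applying Lemma~\ref{lem:red} and letting $\rho\downarrow R(D)$ and $\Lambda''\downarrow\Lambda$ proves $R_{\rm LDP}(D)=R(D)+p\Lambda$. \qed

\begin{thebibliography}{99}

\bibitem{pml} S.~Saeidian, G.~Cervia, T.~J. Oechtering, and M.~Skoglund, ``Pointwise maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~12, pp.~8054--8080, 2023.

\bibitem{pmlgen} S.~Saeidian, G.~Cervia, T.~J. Oechtering, and M.~Skoglund, ``Pointwise maximal leakage on general alphabets,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023, pp.~388--393.

\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. Theory of Cryptography Conf.}, 2006, pp.~265--284.

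\bibitem{ldp} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol.~40, no.~3, pp.~793--826, 2011.

\bibitem{lkc} L.~Liu, Y.~Kawano, and M.~Cao, ``Privacy protection under the exposure of systems' prior information,'' arXiv:2511.10771, 2025.

\bibitem{lkc2} L.~Liu, Y.~Kawano, and M.~Cao, ``Design of privacy-preserving estimators under prior information exposure,'' arXiv:2610.16556, 2026.

\bibitem{envelope} S.~Saeidian, ``On the information leakage envelope of the Gaussian mechanism,'' arXiv:2601.08986, 2026.

\bibitem{tem} T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~1, pp.~37--52, 2018; arXiv:1510.04214.

\bibitem{tssj} T.~Tanaka, M.~Skoglund, H.~Sandberg, and K.~H. Johansson, ``Directed information as privacy measure in cloud-based control,'' arXiv:1705.02802, 2017.

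\bibitem{weng} C.~Weng and E.~Nekouei, ``Optimal privacy-aware co-design of quantizer and controller in networked control systems,'' arXiv:2604.08860, 2026.

\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, pp.~413--436, 2004.

\bibitem{kostina} V.~Kostina, Y.~Peres, G.~Ranade, and M.~Sellke, ``Exact minimum number of bits to stabilize a linear system,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~10, pp.~5548--5554, 2022.

\bibitem{leny} J.~Le Ny and G.~J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, pp.~341--354, 2014.

\bibitem{kawano} Y.~Kawano and M.~Cao, ``Design of privacy-preserving dynamic controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, pp.~3863--3878, 2020.

\bibitem{wang} Y.~Wang, Z.~Huang, S.~Mitra, and G.~E. Dullerud, ``Differential privacy in linear distributed control systems: Entropy minimizing mechanisms and performance tradeoffs,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, no.~1, pp.~118--130, 2017.

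\bibitem{yazdani} K.~Yazdani, A.~Jones, K.~Leahy, and M.~Hale, ``Differentially private LQ control,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~2, pp.~1061--1068, 2023.

\bibitem{quant} L.~Liu, Y.~Kawano, and M.~Cao, ``Design of stochastic quantizers for privacy preservation,'' arXiv:2403.03048, 2024.

\bibitem{jrs} R.~Jain, J.~Radhakrishnan, and P.~Sen, ``Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2002, pp.~429--438.

\bibitem{filters} R.~Rogers, A.~Roth, J.~Ullman, and S.~Vadhan, ``Privacy odometers and filters: Pay-as-you-go composition,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{jelinek} F.~Jelinek, ``Buffer overflow in variable length coding of fixed rate sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~3, pp.~490--501, 1968.

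\bibitem{sahai} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, pp.~3369--3395, 2006.

\bibitem{warner} S.~L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{J. Amer. Statist. Assoc.}, vol.~60, no.~309, pp.~63--69, 1965.

\bibitem{bowen} R.~Bowen, ``Entropy for group endomorphisms and homogeneous spaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~153, pp.~401--414, 1971.

\bibitem{geng} Q.~Geng and P.~Viswanath, ``The optimal noise-adding mechanism in differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, pp.~925--951, 2016.

\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.

\end{thebibliography}

\end{document}
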